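# A TAUBERIAN THEOREM FOR ANCHORED ITERATIONS AND CONSTRAINED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

The anchored iteration that Reich and Xu used for constrained least squares in a Hilbert space is studied with harmonic step sizes. For averaged mappings with a common fixed point, and steps at or above a sharp critical size, the mean residual over a cycle, divided by the step, is shown to converge strongly to the negative gradient at the solution. Consequently, for an averaged mapping with a fixed point, Halpern's iterates with steps $1/(n+1)$ are the Cesàro means of a sequence which itself converges strongly to the fixed point nearest the anchor. For affine mappings this sequence is the Picard orbit, so the result is a nonlinear form of the von Neumann–Halperin theorem. For a product of projections onto intersecting sets, and steps above half the critical size, the vector of scaled projection displacements converges strongly to a Lagrange multiplier if one exists, and tends to infinity in norm otherwise.

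## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, $A$ a bounded linear operator on $H$, and $b\in H$. The problem

$$\min_{x\in C} f(x):=\tfrac12\|Ax-b\|^2 \tag{1.1}$$

can be ill-posed, and its solution set $S$ can be empty. Reich and Xu [19] passed to the Tikhonov functional $\varphi=f+\frac{\varepsilon}{2}\|\cdot\|^2$ and minimized it over $C$ by the iteration

$$x_{n+1}=T_{n+1}x_n-\alpha_{n+1}\nabla\varphi(T_{n+1}x_n),\qquad x_0\in H. \tag{1.2}$$

Here $T_1,\dots,T_N$ are nonexpansive self-mappings of $H$, repeated periodically, whose fixed point sets satisfy

$$\emptyset\ne C=\bigcap_{i=1}^N F(T_i)=F(T_{n+N}\cdots T_{n+1}),\qquad n\ge0. \tag{1.3}$$

We allow $\varphi$ to be any $\varepsilon$-strongly convex function with a Lipschitz gradient, as in Yamada [23], and write $x^*$ for its minimizer over $C$. Throughout the paper the steps are harmonic:

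$$\alpha_n=\frac{c}{\varepsilon(n+\nu)},\qquad c>0,\quad \nu>0. \tag{1.4}$$

A mapping $T$ is *averaged* if there is $\kappa>0$ such that

$$\|Tx-Ty\|^2+\kappa\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2,\qquad x,y\in H. \tag{1.5}$$

Projections and resolvents satisfy this with $\kappa=1$. Products of averaged mappings are averaged, and (1.3) is automatic for averaged mappings with a common fixed point [6, Chapter 4].

The basic case of (1.2) is $N=1$, $\varphi=\frac12\|\cdot-a\|^2$, $c=\varepsilon=\nu=1$, and $x_0=a$. This is Halpern's iteration [12]

$$x_{n+1}=\frac{1}{n+2}\,a+\frac{n+1}{n+2}\,Tx_n. \tag{1.6}$$

Wittmann [21] proved that it converges strongly to $P_{F(T)}a$ when $F(T)\neq\emptyset$. For linear $T$, the point $x_n$ is the mean of $a,Ta,\dots,T^na$, so his result is a nonlinear mean ergodic theorem.

The linear theory has a second and sharper theorem: the powers $T^na$ themselves converge strongly if $T$ is a product of orthogonal projections (von Neumann, Halperin [11]) or any linear averaged mapping [2]. For nonlinear mappings the powers need not converge in norm [14], and neither need their means [7]. Dykstra's algorithm [9] supplies a substitute, but only for projections.

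We show that the averaging in (1.6) can be undone for nonlinear mappings as well. If $T$ is averaged and $F(T)\ne\emptyset$, then

$$z_n:=(n+1)x_n-nx_{n-1}\longrightarrow P_{F(T)}a\quad\text{strongly}. \tag{1.7}$$

For affine $T$ one has $z_n=T^na$. An equivalent form of (1.7) is $n(x_n-Tx_n)\to a-P_{F(T)}a$. Thus, for averaged mappings, Lieder's bound $(n+1)\|x_n-Tx_n\|\le 2\|a-P_{F(T)}a\|$ [15] is complemented by an exact limit of the vector itself.

Section 2 proves the corresponding limit for (1.2). It holds for nonexpansive mappings when $c>1$ and for averaged mappings when $c\ge1$, and neither range can be enlarged. Section 3 treats a product of projections, with one gradient step per sweep. There the limit holds for all $c>0$, and for $c>1/2$ the iteration also computes a Lagrange multiplier whenever one exists. Section 4 derives (1.7) and applies it to (1.1).

## 2. Behavior of $\{x_{n+N}-x_n\}$

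We use three lemmas. The first is elementary. The second is the known convergence theorem: see [19, Theorem 3.6] for least squares, [5] for $\varphi=\frac12\|\cdot-a\|^2$, and [23] in general. (The upper bounds imposed on the steps in those papers hold after finitely many cycles.) The third is our main tool.

**LEMMA 2.1.** *Let $s_n,\beta_n$ be real numbers with $s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\beta_n$ for large $n$, where $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$. Then $\limsup s_n\le\limsup\beta_n$.*

**LEMMA 2.2.** *Under (1.3) and (1.4), the sequence (1.2) converges strongly to $x^*$.*

In the proofs of Sections 2 and 3 we translate the mappings and replace $\varphi$ by $x\mapsto(c/\varepsilon)(\varphi(x^*+x)-\varphi(x^*))$. The assertions are invariant under this change. We may therefore suppose that

$$x^*=0,\qquad \varphi(0)=0,\qquad \varphi\text{ is }c\text{-strongly convex},\qquad \alpha_n=1/t_n,\quad t_n:=n+\nu .$$

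Let $\Lambda$ be a Lipschitz constant of $\nabla\varphi$, let $g=-\nabla\varphi(0)$, and put

$$y_n=T_nx_{n-1},\qquad G_n=\nabla\varphi(y_n),\qquad R_n=x_n-y_{n+1},\qquad \psi_n=2\varphi(y_n)-\frac{\|G_n\|^2}{t_n}.$$

Then $x_n=y_n-G_n/t_n$. Lemma 2.2 gives $y_n\to0$, $G_n\to-g$, and $\psi_n\to0$. In particular,

$$x_{n+1}-x_n=-R_n-\frac{G_{n+1}}{t_{n+1}}=-R_n+\frac gn+o(1/n). \tag{2.1}$$

Fix $n_0\ge 1$ with $t_{n_0}\ge c+\Lambda$.

**LEMMA 2.3.** *For all $k,n\ge n_0$,*

$$t_kt_n\|x_k-x_n\|^2\le(t_k-c)(t_n-c)\|y_k-y_n\|^2+(k-n)(\psi_k-\psi_n). \tag{2.2}$$

*Proof.* Write $w=y_k-y_n$. Expanding the square, we find

$$\begin{aligned}t_kt_n\|x_k-x_n\|^2={}&t_kt_n\|w\|^2-2t_n\langle G_k,w\rangle+2t_k\langle G_n,w\rangle\\&+\|G_k-G_n\|^2-(k-n)\Big(\frac{\|G_k\|^2}{t_k}-\frac{\|G_n\|^2}{t_n}\Big).\end{aligned} \tag{2.3}$$

By strong convexity, there are $\sigma,\sigma'\ge0$ with

$$\langle G_k,w\rangle=\varphi(y_k)-\varphi(y_n)+\tfrac c2\|w\|^2+\sigma,\qquad \langle G_n,w\rangle=\varphi(y_k)-\varphi(y_n)-\tfrac c2\|w\|^2-\sigma'.$$

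Hence $\langle G_k-G_n-cw,w\rangle=\sigma+\sigma'$. The convex function $\varphi-\frac c2\|\cdot\|^2$ has a $\Lambda$-Lipschitz gradient, so the Baillon–Haddad theorem [6] gives $\|G_k-G_n-cw\|^2\le\Lambda(\sigma+\sigma')$. Therefore

$$\|G_k-G_n\|^2\le c^2\|w\|^2+(2c+\Lambda)(\sigma+\sigma').$$

Substitution in (2.3) yields (2.2), with the additional terms $-(2t_n-2c-\Lambda)\sigma-(2t_k-2c-\Lambda)\sigma'$ on the right. These are nonpositive. □

**THEOREM 2.4.** *Let $\{x_n\}$ be generated by (1.2), under (1.3) and (1.4).*

*(i) If $c>1$, or if $c=1$ and every $T_i$ is averaged, then $\|x_{n+N}-x_n\|=o(1/n)$ and*

$$\frac1{N\alpha_n}\sum_{j=n}^{n+N-1}(x_j-T_{j+1}x_j)\longrightarrow-\nabla\varphi(x^*)\quad\text{strongly}. \tag{2.4}$$

*(ii) If $c=1$ and the $T_i$ are only nonexpansive, then $n\|x_{n+h}-x_n\|$ has a finite limit for each positive multiple $h$ of $N$. Moreover, as $h\to\infty$ through these multiples,*

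$$\sup_{n\ge0}\ \frac nh\,\|x_{n+h}-x_n\|\longrightarrow0. \tag{2.5}$$

*Proof.* Put $d_n=x_{n+N}-x_n$. Summing (2.1) over a cycle shows that (2.4) is equivalent to $nd_n\to0$. The argument has four steps.

(1) We derive an energy inequality for each lag. For a positive multiple $h$ of $N$, set

$$e_{n,h}=t_nt_{n+h}\|x_{n+h}-x_n\|^2,\qquad \delta_{n,h}=e_{n,h}-t_nt_{n+h}\|y_{n+h+1}-y_{n+1}\|^2,$$

$$\Psi_{n,h}=\sum_{k=n+1}^{n+h}\psi_k,\qquad E_{n,h}=e_{n,h}-h\Psi_{n,h},\qquad \rho_{n,h}=\frac{(t_{n+1}-c)(t_{n+h+1}-c)}{t_nt_{n+h}}.$$

Since $T_{n+h+1}=T_{n+1}$, we have $\delta_{n,h}\ge0$. Lemma 2.3, applied to the indices $n+h+1$ and $n+1$, reads

$$e_{n+1,h}\le\rho_{n,h}(e_{n,h}-\delta_{n,h})+h(\Psi_{n+1,h}-\Psi_{n,h}).$$

Thus, for $n\ge n_0$,

$$E_{n+1,h}+\rho_{n,h}\delta_{n,h}\le\rho_{n,h}E_{n,h}+(\rho_{n,h}-1)\,h\Psi_{n,h}. \tag{2.6}$$

(2) Let $c>1$. Then $1-\rho_{n,N}\sim2(c-1)/n$ and $\Psi_{n,N}\to0$. By (2.6) and Lemma 2.1, $\limsup E_{n,N}\le0$. Hence $e_{n,N}\to0$, that is, $nd_n\to0$.

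(3) Let $c=1$. Then $\rho_{n,h}=1$, so $E_{n,h}$ is nonincreasing for $n\ge n_0$. It is bounded below because $\Psi_{n,h}\to0$. Consequently $e_{n,h}$ converges and $\sum_n\delta_{n,h}<\infty$. Monotonicity also gives

$$e_{n,h}\le e_{n_0,h}+h(\Psi_{n,h}-\Psi_{n_0,h}),\qquad n\ge n_0.$$

As $h\to\infty$, we have $e_{n_0,h}=O(h)$ because $\{x_n\}$ is bounded, and $\sup_n|\Psi_{n,h}|=o(h)$ because $\psi_k\to0$. Hence $\sup_{n\ge n_0}e_{n,h}=o(h^2)$. The indices $n<n_0$ contribute $O(1/h)$ to (2.5), and (ii) follows.

(4) Let $c=1$ and let the $T_i$ satisfy (1.5) with a common $\kappa$. Then

$$\kappa\, t_nt_{n+N}\|R_{n+N}-R_n\|^2\le\delta_{n,N}\longrightarrow0,$$

and (2.1) gives $d_{n+1}-d_n=o(1/n)$. For each fixed $k$ it follows that

$$x_{n+kN}-x_n=\sum_{j=0}^{k-1}d_{n+jN}=kd_n+o(1/n).$$

Therefore $\limsup_n n\|d_n\|\le\sup_n(n/k)\|x_{n+kN}-x_n\|$. Letting $k\to\infty$ and using (2.5), we obtain $nd_n\to0$. □

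*Example 2.5.* Neither range of $c$ in Theorem 2.4(i) can be enlarged.

(a) For (1.6) with $T=-I$ and $a\ne0$, we have $n\|x_{n+1}-x_n\|\to\|a\|$. Thus $c=1$ does not suffice for all nonexpansive mappings.

(b) Let $0<c<1$, $N=\varepsilon=1$, $\nu=c$, $\varphi=\frac12\|\cdot-a\|^2$, and $x_0=a$. Regard complex $\ell^2$ as a real Hilbert space, and let $T$ multiply the $j$th coordinate by $\lambda_j=(1+i/\sqrt j)^{-1}$. Since $\operatorname{Re}\lambda_j=|\lambda_j|^2$, inequality (1.5) holds with $\kappa=1$. Put

$$\pi_k=\binom{k+c-1}{k}\asymp k^{c-1},\qquad \beta_k=\pi_{k-1}-\pi_k=\frac{(1-c)\pi_{k-1}}{k}\asymp k^{c-2}.$$

Induction gives $x_n/\alpha_n=\pi_n^{-1}\sum_{k=0}^n\pi_kT^{n-k}a$. Hence the linear map $a\mapsto(x_n-Tx_n)/\alpha_n$ multiplies the $n$th coordinate by

$$1-\lambda_n^{n+1}\Big(1+\pi_n^{-1}\sum_{k=1}^n\beta_k(1-\lambda_n^{-k})\Big). \tag{2.7}$$

Here $|\lambda_n|^{n+1}\ge1/2$, and $|\lambda_n|^{-k}\le1+k/n$ for $k\le n$. With $\vartheta=\arctan(1/\sqrt n)$, it follows that

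$$\operatorname{Re}(1-\lambda_n^{-k})\ge1-\cos k\vartheta-k/n.$$

The indices $\sqrt n\le k\le2\sqrt n$ show that $\sum_{k\le n}\beta_k(1-\cos k\vartheta)$ is at least a positive multiple of $n^{(c-1)/2}$, whereas $\sum_{k\le n}k\beta_k/n=O(n^{c-1})$. So the modulus of (2.7) grows at least like $n^{(1-c)/2}$. By the uniform boundedness principle, $(x_n-Tx_n)/\alpha_n$ is unbounded for some $a$.

*Remark 2.6.* For $N=1$, the usual recursion for successive differences gives $\|x_{n+1}-x_n\|=o(\alpha_n)$ under the condition $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$ of P.-L. Lions [16]. Harmonic steps violate this condition. For them, bounds of order $1/n$ are due to Sabach and Shtern [20] and Lieder [15]. Boţ, Chenchene, and Fadili [8] show by an example that the residual of the anchored flow need not be $o(1/t)$.

For (1.6), the quantity $E_{n,1}$ is essentially the known potential function of that iteration [10]. The new ingredient is the use of arbitrary lags $h$. Taking $n\to\infty$ first and $h\to\infty$ afterwards is an idea from the study of averaged Picard iterates in [2].

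## 3. Behavior of the multipliers

Let $C=C_1\cap\dots\cap C_m\neq\emptyset$, where each $C_i$ is closed and convex with projection $P_i$. In this section (1.2) is run with the single mapping $T=P_m\cdots P_1$, so $N=1$. We record one sweep by

$$v_0^n=x_n,\qquad v_i^n=P_iv_{i-1}^n,\qquad r_i^n=v_{i-1}^n-v_i^n,\qquad q^n=\frac{(r_1^n,\dots,r_m^n)}{\alpha_n}\in H^m.$$

The vector $r_i^n$ belongs to the normal cone $\mathcal N_i(v_i^n)$ of $C_i$. The set of Lagrange multipliers is

$$D=\Big\{q\in H^m:\ q_i\in\mathcal N_i(x^*),\ \sum_{i=1}^mq_i=-\nabla\varphi(x^*)\Big\}.$$

It is closed and convex. Since no constraint qualification is assumed, it can be empty.

Define $L$ on $H^m$ by $(Lq)_i=q_1+\dots+q_i$. Then $\|L\|\le m$ and

$$\langle Lq,q\rangle=\tfrac12\|q\|^2+\tfrac12\Big\|\sum_iq_i\Big\|^2. \tag{3.1}$$

If $D\ne\emptyset$, Stampacchia's theorem [17] provides a unique $q^\circ\in D$ such that

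$$\langle Lq^\circ,q-q^\circ\rangle\ge0,\qquad q\in D. \tag{3.2}$$

We keep the normalization of Section 2 with $h=1$, and write $e_n,\delta_n,E_n,\rho_n$ without the second index. Thus

$$d_n=x_{n+1}-x_n,\qquad R_n=\sum_ir_i^n,\qquad v_i^n=x_n-(Lr^n)_i .$$

Applying (1.5) to each projection in turn gives

$$t_nt_{n+1}\|r^{n+1}-r^n\|^2\le\delta_n,\qquad \|y_{n+1}\|^2+\|r^n\|^2\le\|x_n\|^2. \tag{3.3}$$

Below, $K$ denotes constants that do not depend on the iteration indices.

**LEMMA 3.1.** *Let $c>0$ and*

$$\omega_n=\frac1n+\max_{n\le k\le2n+2}\big(\|x_k\|^2+|\langle g,x_k\rangle|\big).$$

*Then, for all large $n$,*

$$\max\{e_{2n},e_{2n+1}\}\le\tfrac14e_n+K\omega_n. \tag{3.4}$$

*Proof.* We have $x_k-y_k=O(1/k)$ and $\varphi(y)=-\langle g,y\rangle+O(\|y\|^2)$. Hence $|\psi_k|$, $\|y_k\|^2$, and $|\langle g,y_k\rangle|$ are at most $K\omega_n$ for $n\le k\le2n+2$.

(1) Since $\rho_l=1+O(1/l)$, inequality (2.6) gives

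$$E_{l+1}+\rho_l\delta_l\le\rho_lE_l+K\omega_n/n,\qquad n\le l\le2n.$$

Products of consecutive $\rho_l$ in this range lie between two positive constants. Iterating, we get

$$e_k+\sum_{l=j}^{k-1}\delta_l\le K(e_j+\omega_n),\qquad n\le j\le k\le2n+1. \tag{3.5}$$

(2) Convexity gives $\langle G_{k+1},y_{k+1}\rangle\ge-\langle g,y_{k+1}\rangle$. Hence $\|x_{k+1}\|^2\le\|y_{k+1}\|^2+K\omega_n/n$ for $n\le k\le2n$. Together with (3.3), this yields

$$\sum_{k=n}^{2n}\|r^k\|^2\le K\omega_n. \tag{3.6}$$

(3) Since $r_i^{k+1}\in\mathcal N_i(v_i^{k+1})$ and $v_i^k\in C_i$, we have $\sum_i\langle r_i^{k+1},v_i^{k+1}-v_i^k\rangle\ge0$. In other words,

$$\langle R_{k+1},d_k\rangle\ge\langle r^{k+1},L(r^{k+1}-r^k)\rangle. \tag{3.7}$$

It follows that

$$-\langle R_k,d_k\rangle\le\big(\sqrt m\,\|d_k\|+m\|r^{k+1}\|\big)\|r^{k+1}-r^k\|.$$

Take the inner product of (2.1) with $t_kt_{k+1}d_k$. Using the last estimate, (3.3), and $\|G_{k+1}+g\|\le\Lambda\|y_{k+1}\|$, we obtain

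$$e_k\le t_k\langle g,d_k\rangle+\Lambda\|y_{k+1}\|\sqrt{e_k}+\sqrt{m\delta_ke_k}+m\,t_{k+1}\|r^{k+1}\|\sqrt{\delta_k}.$$

Young's inequality now gives, for $n\le k<2n$,

$$e_k\le2t_k\langle g,d_k\rangle+K\big(\omega_n+\delta_k+n\|r^{k+1}\|\sqrt{\delta_k}\big). \tag{3.8}$$

(4) Summation by parts shows that $\sum_{k=n}^{2n-1}t_k\langle g,d_k\rangle\le Kn\omega_n$. Sum (3.8) and apply (3.5), (3.6), and the Cauchy–Schwarz inequality. The result is

$$\frac1n\sum_{j=n}^{2n-1}e_j\le K\Big(\omega_n+\frac{e_n}n+\sqrt{\omega_ne_n}\Big).$$

Averaging (3.5) over $n\le j<2n$ shows that $e_{2n}$ and $e_{2n+1}$ satisfy a bound of the same form. Another use of Young's inequality gives (3.4) for large $n$. □

**THEOREM 3.2.** *In the setting of this section, the following assertions hold.*

*(i) For every $c>0$, $\sum_iq_i^n\to-\nabla\varphi(x^*)$ strongly.*

*(ii) For every $c>0$, if $D=\emptyset$, then $\|q^n\|\to\infty$.*

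*(iii) If $c>1/2$ and $D\ne\emptyset$, then $q^n\to q^\circ$ strongly. Furthermore,*

$$\|x_n-x^*\|=o(n^{-1/2}),\qquad \Big\|\sum_iq_i^n+\nabla\varphi(x^*)\Big\|=O(n^{-1/2}), \tag{3.9}$$

$$\lim_{n\to\infty}\frac{\varphi(x^*)-\varphi(x_n)}{\alpha_n}=\tfrac12\|q^\circ\|^2+\tfrac12\|\nabla\varphi(x^*)\|^2. \tag{3.10}$$

*Proof.* Put $Q_n=\sum_iq_i^n=t_nR_n$. By (2.1) and (3.3),

$$\|Q_n-g\|\le\sqrt{e_n}+K(\|x_n\|+1/n). \tag{3.11}$$

(1) Lemma 2.2 gives $\omega_n\to0$. By (3.4) and induction, $\{e_n\}$ is bounded, and then $\limsup e_n\le\frac14\limsup e_n$. Thus $e_n\to0$, and (3.11) proves (i).

(2) Every weak limit $q$ of a subsequence of $\{q^n\}$ belongs to $D$. Indeed, $v_i^n\to0$ strongly and $\langle q_i^n,w-v_i^n\rangle\le0$ for $w\in C_i$, so $q_i\in\mathcal N_i(0)$. Also, $\sum_iq_i=g$ by (i). Since bounded sequences have weakly convergent subsequences, (ii) follows.

(3) From now on, let $c>1/2$ and $D\ne\emptyset$. Sum the inequalities $\langle q_i^n,v_i^n\rangle\ge0$ over $i$, and do the same with $\langle q_i^\circ,v_i^n\rangle\le0$. This gives

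$$\langle Lq^n,q^n\rangle\le t_n\langle Q_n,x_n\rangle,\qquad t_n\langle g,x_n\rangle\le\langle Lq^n,q^\circ\rangle. \tag{3.12}$$

With $\gamma_n=\langle Lq^n,q^\circ-q^n\rangle$, we conclude that

$$-\gamma_n\le t_n\langle Q_n-g,x_n\rangle. \tag{3.13}$$

By (3.1), $\gamma_n\le m\|q^\circ\|\|q^n\|-\frac12\|q^n\|^2$. In particular, $\gamma_n^+=\max\{\gamma_n,0\}$ is bounded.

Let $w_n=x_n-(Q_n-g)/t_n=y_{n+1}+g/t_n$. From (3.13) and (i),

$$\|w_n\|^2\le\|x_n\|^2+2\gamma_n^+/t_n^2+o(n^{-2}).$$

The mapping $\Gamma=\nabla\varphi+g$ is Lipschitz and $c$-strongly monotone, vanishes at $0$, and satisfies $x_{n+1}=w_n-\Gamma(w_n)/t_{n+1}+O(n^{-2})$. Since $w_n\to0$, it follows that

$$\|x_{n+1}\|^2\le(1-2c/n)\|w_n\|^2+o(n^{-2}).$$

Thus $s_n=n\|x_n\|^2$ satisfies

$$s_{n+1}\le\Big(1-\frac{2c-1}n\Big)s_n+\frac{2\gamma_n^++o(1)}n. \tag{3.14}$$

By Lemma 2.1, $\{s_n\}$ is bounded.

(4) We show that $U_n=ne_n$ is bounded. Step (3) and (3.11) give

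$$t_n|\langle Q_n-g,x_n\rangle|\le K(1+\sqrt{U_n}).$$

Using first (3.13) and then the two inequalities in (3.12), we deduce that

$$\|q^n\|^2\le K(1+\sqrt{U_n}),\qquad n|\langle g,x_n\rangle|\le K(1+\sqrt{U_n}). \tag{3.15}$$

By step (1), $d_k=O(1/k)$, so $\langle g,x_{2n+1}\rangle$ and $\langle g,x_{2n+2}\rangle$ differ from $\langle g,x_{2n}\rangle$ by $O(1/n)$. Hence $n\omega_n\le K(1+\max_{j\le2n}\sqrt{U_j})$. For large $n$ and $k\in\{2n,2n+1\}$, Lemma 3.1 now yields

$$U_k\le\tfrac34U_n+K\Big(1+\max_{j\le k}\sqrt{U_j}\Big).$$

Whenever $k$ is large and $U_k=\max_{j\le k}U_j$, this bounds $U_k$ by a constant. Therefore $\{U_n\}$ is bounded. By (3.15) and (3.11), $\{q^n\}$ is bounded and $\|Q_n-g\|=O(n^{-1/2})$.

(5) Step (2) and (3.2) now imply $\liminf\langle Lq^\circ,q^n-q^\circ\rangle\ge0$. Hence, by (3.1),

$$-\gamma_n=\langle L(q^n-q^\circ),q^n-q^\circ\rangle+\langle Lq^\circ,q^n-q^\circ\rangle\ge\tfrac12\|q^n-q^\circ\|^2-o(1). \tag{3.16}$$

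In particular, $\gamma_n^+\to0$, and (3.14) gives $s_n\to0$. This completes (3.9). The right side of (3.13) therefore tends to zero, and (3.16) shows that $q^n\to q^\circ$.

Finally, (3.12) gives $t_n\langle g,x_n\rangle\to\langle Lq^\circ,q^\circ\rangle$. Since $\varphi(x_n)=-\langle g,x_n\rangle+o(1/n)$, formula (3.10) follows from (3.1). □

*Example 3.3.* Part (iii) fails for every $c<1/2$. In the Hilbert sum of countably many planes, let $C_1$ and $C_2$ be sums of lines through the origin. Let the two lines in the $j$th plane meet at an angle $\theta_j$ with $\sin^2\theta_j=1/(j+1)$.

Take $\varphi=\frac12\|\cdot\|^2$, $\varepsilon=1$, and $\nu=c$. Then $0\in D$, and $q_1^n$ depends linearly on $x_0$. If $x_0$ is a unit vector of $C_2$ in the $n$th plane, then

$$\|q_1^n\|=\alpha_n^{-1}\cos^{2n}\theta_n\,\sin\theta_n\prod_{k=1}^n(1-\alpha_k)\asymp n^{1/2-c}.$$

By the uniform boundedness principle, $\{q^n\}$ is unbounded for some $x_0$.

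*Remark 3.4.* Theorem 3.2 is a dual counterpart of the alternative for the Tikhonov net in [19, Theorem 2.1]. Multiplier estimates are classical for penalty methods and for Dykstra's algorithm, which is a dual ascent method [13]. Those arguments rest on a function being optimized, whereas the cycles of three or more projections admit no variational characterization [3].

Our proof uses (3.7) instead. It plays the role of the numerical range estimates for products of linear projections (see [1]). Rates for Halpern-type iterates under error bounds can be found in [4].

## 4. Iterative algorithm

Given a nonexpansive mapping $T:H\to H$ and a point $a\in H$, define

$$z_0=a,\qquad z_{n+1}=a+(n+1)(Tx_n-x_n),\qquad\text{where}\quad x_n=\frac{z_0+\dots+z_n}{n+1}. \tag{4.1}$$

Each step requires one evaluation of $T$. Since $(n+2)x_{n+1}=(n+1)x_n+z_{n+1}$, the means $x_n$ are exactly the iterates (1.6), and $z_n$ is the sequence in (1.7).

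**THEOREM 4.1.** *The sequence (4.1) has the following properties.*

*(i) If $T$ is affine, then $z_n=T^na$ for all $n$.*

*(ii) $F(T)\ne\emptyset$ if and only if $\{z_n\}$ is bounded. In this case, with $p=P_{F(T)}a$,*

$$\lim_{h\to\infty}\ \sup_{n\ge0}\Big\|\frac1h\sum_{k=n+1}^{n+h}z_k-p\Big\|=0, \tag{4.2}$$

*and $z_n\to p$ strongly if and only if $\|z_{n+1}-z_n\|\to0$.*

*(iii) If $T$ is averaged and $F(T)\ne\emptyset$, then $z_n\to p$ strongly. Equivalently, $n(x_n-Tx_n)\to a-p$ strongly.*

*(iv) If $T=P_m\cdots P_1$ as in Section 3 and $a-p\in\mathcal N_1(p)+\dots+\mathcal N_m(p)$, then $\|z_n-p\|=O(n^{-1/2})$.*

*Proof.* If $T$ is affine, then $z_{n+1}=a+\sum_{k=0}^n(Tz_k-z_k)$, and (i) follows by induction.

If $\{z_n\}$ is bounded, then $\{x_n\}$ is bounded and $x_n-Tx_n\to0$. By the demiclosedness principle [6], each weak cluster point of $\{x_n\}$ is a fixed point of $T$.

Conversely, let $F(T)\ne\emptyset$. The results of Section 2 apply with $N=c=\varepsilon=\nu=1$ and $x^*=p$. For $h\ge1$ we have

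$$\frac1h\sum_{k=n+1}^{n+h}z_k=x_{n+h}+\frac{n+1}h(x_{n+h}-x_n). \tag{4.3}$$

Taking $h=1$ and using Theorem 2.4(ii), we see that $\{z_n\}$ is bounded. Letting $h\to\infty$ and using (2.5) and Lemma 2.2, we obtain (4.2).

If $z_{n+1}-z_n\to0$, then for each fixed $h$ the left side of (4.3) equals $z_n+o(1)$. So (4.2) forces $z_n\to p$. The converse implication is obvious, and (ii) is proved.

Finally, $z_{n+1}=a-(x_n-Tx_n)/\alpha_n$. Hence (iii) is (2.4), and (iv) is the second estimate in (3.9). □

*Remark 4.2.* Property (4.2) is strong almost convergence in the sense of Lorentz [18], and the passage from it to convergence is his Tauberian argument. It makes Wittmann's theorem uniform over all windows, for every nonexpansive mapping with a fixed point.

By (i), part (iii) contains the von Neumann–Halperin theorem, and (4.1) retains every rate of convergence that the Picard iteration has in the affine case. Part (iii) applies equally to resolvents and to the forward–backward and Douglas–Rachford operators, whenever they are averaged and have fixed points.

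For $0<\tau\|A\|^2<2$, the mapping $T=P_C(I-\tau\nabla f)$ is averaged and $F(T)=S$. Its Picard iteration is the projected Landweber method, and projected gradient iterations of this kind can fail to converge in norm [14, 22]. Theorem 4.1 gives the following replacement.

**COROLLARY 4.3.** *Let $0<\tau\|A\|^2<2$ and $z_0=0$, and let*

$$z_{n+1}=(n+1)\Big[P_C\big(x_n-\tau A^*(Ax_n-b)\big)-x_n\Big],\qquad x_n=\frac{z_0+\dots+z_n}{n+1}.$$

*If $S\ne\emptyset$, then $\{z_n\}$ converges strongly to the element of $S$ of least norm. If $S=\emptyset$, then $\{z_n\}$ is unbounded. When $C=H$, the $z_n$ are the classical Landweber iterates.*

*Remark 4.4.* Two questions remain. We have not decided whether $q^n\to q^\circ$ in the borderline case $c=1/2$ of Theorem 3.2. Also, Lemma 2.3 depends on the inner product. Does Theorem 4.1(iii) hold in a uniformly convex and uniformly smooth Banach space, for $T$ a proper convex combination of the identity and a nonexpansive mapping, with the sunny nonexpansive retraction in place of $P_{F(T)}$?
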